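\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Ec}{\mathsf{E}_{\rm convergence}}
\newcommand{\Ef}{\mathsf{E}_{\rm fluctuation}}
\newcommand{\Ed}{\mathsf{E}_{\rm disagreement}}

\begin{document}
\title{\bf Bounded Confidence in Social Cliques:\\ The Probability of Fluctuation Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the clique bounded confidence model of Zhang, Yuan, Wang, Altafini and Shi, each of $n$ nodes repeatedly samples $m$ nodes and moves a fraction $\delta$ of the way to their average opinion, provided that this average is within distance $\eta$. Started from independent uniform opinions, the process may fluctuate forever. Those authors gave a lower bound on the probability of this event and a sufficient condition on the initial values for it to be almost sure. We show that no algorithm can make either kind of result exact. Fix any $m\geq2$ and any rational $\delta\in(0,1)$, take $n$ sufficiently large, and then take a sufficiently small rational $\eta$. For uniform sampling of cliques, or any other positive rational sampling probabilities, the probability of fluctuation is Turing equivalent to the halting problem. So is the probability of convergence to pairwise distinct limits. For the same parameters, almost sure fluctuation is undecidable even when all initial opinions but one are fixed. The obstruction is one-sided: for all rational parameters, the probability of fluctuation is the limit of a computable sequence of upper bounds.
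\end{abstract}

\section{Introduction}

A basic task in the study of social networks is to predict the long-term formation of opinions from the rule by which peers interact. For the linear DeGroot rule \cite{degroot} this is a problem about finite Markov chains. Bounded confidence makes the rule nonlinear, because peers disregard opinions far from their own. Nevertheless, in the homogeneous Deffuant-Weisbuch \cite{deffuant} and Hegselmann-Krause \cite{hk} models all opinions converge \cite{lorenz}. We refer to \cite{survey} for a survey.

Zhang, Yuan, Wang, Altafini and Shi \cite{source} introduced a variant in which a node compares its opinion with the average opinion of a random clique. All nodes still have the same confidence level, and none is stubborn or antagonistic by design. They found that opinions may now fail to converge. For cliques containing more than half of the network and small confidence levels, they derived an explicit lower bound on the probability of such fluctuation. They also stated a condition for almost sure fluctuation, in which one initial opinion lies in an interval and the others take prescribed values. Both results come from the analysis of special initial configurations. One may hope that more configurations would give a complete criterion and the exact probability.

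In this paper we prove that this is impossible. For every clique size $m\geq2$, with rational parameters, a sufficiently large network and a sufficiently small confidence level, the probability of fluctuation is an uncomputable real number. Computable upper bounds converge to it, while every computable sequence of lower bounds stays a positive distance below it. In the same range, no algorithm decides almost sure fluctuation, even for initial values with a single free opinion. We modify neither the update rule nor the uniform initial distribution. The proofs construct open sets of initial opinions from which the model simulates a universal counter machine, with the program stored in the opinions of nodes that never move.

Section \ref{sec2} recalls the model and formulates our questions. Section \ref{sec3} states the results, and Section \ref{sec4} lists some open problems. The proofs are in the Appendix.

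\section{Problem Definition}\label{sec2}

\subsection{The Social Network Model}

The node set is $\mathrm V=\{1,\dots,n\}$, and $\X(t)=(x_1(t),\dots,x_n(t))$ is the vector of opinions at time $t=0,1,\dots$. A {\it clique} is an $m$-element subset of $\mathrm V$. Fix a mixing parameter $\delta\in(0,1)$ and a confidence level $\eta>0$. At time $t$ every node $i$ selects a clique $\mathcal N_i(t)$, computes $\mathbf y_i(t)=\frac1m\sum_{j\in\mathcal N_i(t)}x_j(t)$, and sets
\begin{equation}\label{model}
x_i(t+1)=\begin{cases}(1-\delta)x_i(t)+\delta\,\mathbf y_i(t),&\text{if }|\mathbf y_i(t)-x_i(t)|\leq\eta,\\ x_i(t),&\text{otherwise.}\end{cases}
\end{equation}
In the first case we say that $i$ {\it accepts} the clique. We keep the two standing assumptions of \cite{source}.

\medskip
\noindent{\bf A1}. The selections are independent over nodes and times, their laws do not depend on time, and every node selects every clique with positive probability.

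\medskip
\noindent{\bf A2}. The vector $\X(0)$ is uniform on $[0,1]^n$ and independent of the selections.

\medskip
We write $\PP$ for the resulting probability, and $\PP_x$ for the law of the process started at $\X(0)=x$.

\begin{definition}
$\Ec$ is the event that every $x_i(t)$ converges, and $\Ef$ is its complement. $\Ed$ is the event that all $x_i(t)$ converge and their limits are pairwise distinct.
\end{definition}

\subsection{Related Work}

According to \cite[Theorem 1]{source}, $\PP(\Ef)=0$ when $m=n$. For $4\leq m<n<2m-1$ and $\eta<1/(2m+\frac{2m^3}{m-1})$, \cite[Theorem 4]{source} gives $\PP(\Ef)>0$. The condition for almost sure fluctuation is \cite[Theorem 5]{source}. Zhang and Zhao \cite{zhao} obtained bounds on the probabilities of convergence and consensus from order statistics. Our proofs do not use these results. For deterministic Hegselmann-Krause dynamics with {\it heterogeneous} radii, non-convergent examples were found recently by Etesami and Touri \cite{etesami} and, in the bounded influence version, by Hegarty, Ognissanti and Wedin \cite{hegarty}.

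The closest undecidability result that we know is due to Chazelle \cite{chazelle}. He proved that diffusive influence systems can be Turing complete. In those systems the averaging weights and the communication rule of each agent are designed for the purpose. The simulation is finely tuned, and he also proved that, under two technical conventions, a random perturbation of the thresholds makes orbits asymptotically periodic. In (\ref{model}) there is no rule to design, and finely tuned initial values have probability zero. Gra\c{c}a and Zhong \cite{graca} obtained non-computability that survives perturbation, for smooth systems constructed to that end.

We borrow several general ideas. Simulating a counter machine with summable errors by means of an ever slower clock goes back at least to the work of Soloveichik, Cook, Winfree and Bruck \cite{scwb} on stochastic reaction networks. Races between rare events were used by Freivalds \cite{freivalds}. Mutual exclusion through shared signals and guarded commands come from Dijkstra \cite{dijkstra65,dijkstra75}. Our last step adapts the argument that Chaitin's halting probability decides the halting problem \cite{chaitin}.

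\subsection{Problems of Interest}

A node that never moves can still decide the fate of the others.

\medskip
\noindent{\bf Example 1}. Let $n=5$, $m=2$, $\eta=0.01$ and $\X(0)=(0,\,0.4,\,0.5,\,0.61,\,1)$. Only node $3$ ever accepts a clique. It accepts $\{1,5\}$ and $\{2,4\}$, whose averages are $0.5$ and $0.505$, so it fluctuates almost surely. If $0.61$ is replaced by $0.63$, all opinions are constant. \hfill$\square$

\medskip
Frozen nodes thus act as stored instructions for the moving ones. We ask how much can be predicted in spite of this.
\begin{itemize}
\item[{\bf Q1}.] Can $\PP(\Ef)$ be approximated from above by an algorithm?
\item[{\bf Q2}.] Is there an effective criterion on the initial values for almost sure fluctuation?
\item[{\bf Q3}.] Can lower bounds on $\PP(\Ef)$ be improved systematically until they reach the true value?
\end{itemize}

\section{Main Results}\label{sec3}

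A {\it box} is a product of nondegenerate subintervals of $[0,1]$ with rational endpoints.

\subsection{Computable Upper Bounds}

Our first result answers Q1. It rests on the fact that a convergent trajectory almost surely reaches, in finite time, a state that certifies its convergence.

\begin{theorem}\label{thm1}
Let $1\leq m\leq n$, and let $\delta$, $\eta$ and the selection probabilities be rational. Let $\mathsf E$ be $\Ec$ or $\Ed$. There is an algorithm which, given a finite union of boxes $\mathcal B$, outputs a nondecreasing sequence of rationals with limit $\PP(\mathsf E\cap\{\X(0)\in\mathcal B\})$. In particular, $\PP(\Ef)$ is the limit of a computable nonincreasing sequence of rationals.
\end{theorem}

\subsection{Undecidability of Opinion Fluctuations}

We prove that there are thresholds $n_0(m,\delta)<\infty$ and $\eta_0(m,\delta,n)>0$, independent of the selection probabilities, such that the next three theorems hold under the following assumption.

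\medskip
\noindent{\bf A3}. $m\geq2$, $\delta$ is rational, $n\geq n_0(m,\delta)$, and $\eta<\eta_0(m,\delta,n)$ is rational.

\medskip
Let $\mathcal H\subset\mathbb N$ be the halting set, that is, the set of $k$ for which the $k$'th Turing machine halts on empty input. The answer to Q2 is negative.

\begin{theorem}\label{thm2}
Assume {\bf A3}. There are rationals $a_2,\dots,a_n\in[0,1]$ and a computable sequence of nonempty open intervals $J_k\subset[0,1]$ with rational endpoints such that, for every $k$ and every $x=(x_1,a_2,\dots,a_n)$ with $x_1\in J_k$,
$$
\PP_x(\Ef)=1\quad\Longleftrightarrow\quad k\notin\mathcal H .
$$
\end{theorem}

These initial values form a null set, so they say nothing about $\PP(\Ef)$. The next theorem lets all $n$ initial opinions vary.

\begin{theorem}\label{thm3}
Assume {\bf A3} and fix the selection probabilities. There is $\nu>0$ such that for every $\chi>0$ there is a computable sequence of boxes $\mathcal B_k$ with the following property. For all $x\in\mathcal B_k$,
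$$
\PP_x(\Ef)\geq1-\chi\ \text{ if }k\notin\mathcal H,\qquad\quad \PP_x(\Ed)\geq\nu\ \text{ if }k\in\mathcal H .
$$
\end{theorem}

\subsection{The Probability of Fluctuation}

A real number is {\it computable} if an algorithm approximates it to any requested accuracy. It is {\it Turing equivalent to the halting problem} if it is computable with an oracle for $\mathcal H$, and $\mathcal H$ is decidable with an oracle for such approximations. Theorems \ref{thm1} and \ref{thm3} together give our main result.

\begin{theorem}\label{thm4}
Assume {\bf A3}, and let the selection probabilities be rational, for instance uniform. Then each of $\PP(\Ef)$ and $\PP(\Ed)$ is Turing equivalent to the halting problem. In particular, both numbers are uncomputable and transcendental. Every computable sequence of rationals $q_j\leq\PP(\Ef)$ satisfies
$$\sup_j q_j<\PP(\Ef).$$
\end{theorem}

This answers Q3 in the negative. It also shows that under {\bf A3} fluctuation has probability strictly between $0$ and $1$. This includes $m=2,3$ and networks much larger than the cliques, which lie outside the range of \cite[Theorem 4]{source}.

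\subsection{Further Discussions}

Two features of (\ref{model}) make a simulation difficult. First, a node that accepts a clique may accept it any number of times in a row, so we cannot make a node take exactly one step. We therefore compute by drawing values at random and testing them. Second, under {\bf A2} every test has an unknown offset, and a failed test cannot be told apart from a test that has not yet been sampled. We use the {\it speed} of a test instead: an inequality that is confirmed, but only rarely, must be nearly an equality. The same rare event then serves as the clock for the next test. Counters are incremented and decremented with the same tests, so the offsets cancel.

The theorems have a limited quantitative scope. The threshold $n_0$ is large, while $\eta_0$, $\nu$ and the boxes are very small, and we do not estimate them. Theorem \ref{thm4} does not prevent one from finding the first few digits of $\PP(\Ef)$, or its limit as $n\to\infty$.

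\section{Conclusions}\label{sec4}

For every clique size $m\geq2$, in large networks with a small confidence level and rational parameters, the probability of fluctuation can be approached effectively from above but not from below. In the same range, almost sure fluctuation is undecidable. It remains open how small $n$ and how large $\eta$ can be in these statements. We also do not know whether the probability of consensus can be uncomputable, since our simulations end in disagreement when they converge.

\section*{Appendix}

\section*{A. Proof of Theorem \ref{thm1}}

For a pair $\pi=(i,S)$ of a node and a clique, put $d_\pi(x)=\frac1m\sum_{j\in S}x_j-x_i$. For a set $Z$ of pairs, put $D_Z(x)=\sum_{\pi\in Z}d_\pi(x)^2$. The {\it $Z$-process} uses the same selections as (\ref{model}), but a pair is accepted exactly when it belongs to $Z$. It has the form $v(t+1)=A_tv(t)$, where the $A_t$ are i.i.d.\ stochastic matrices with positive diagonal.

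\medskip
\noindent{\em Step 1: the linear process.} The matrix $M=\mathbb E[A_0\otimes A_0]$ is rational and stochastic and has positive diagonal. Hence $M^t$ converges exponentially fast to the projection onto $\ker(I-M)$ along the range of $I-M$. It follows that $\mathbb E D_Z(v(t))$ converges exponentially fast to $Q_Z(v(0))$, where $Q_Z$ is a positive semidefinite quadratic form with computable rational coefficients. Let $\mathcal K_Z$ be its kernel.

If $v(0)\in\mathcal K_Z$, then $\sum_t\mathbb E\sqrt{D_Z(v(t))}<\infty$. Since $\|v(t+1)-v(t)\|_\infty\leq\sqrt{D_Z(v(t))}$, almost surely $v(t)$ converges and $D_Z(v(t))\to0$.

If $v(0)\notin\mathcal K_Z$, write $v(0)=w+u$ with $w\in\mathcal K_Z$ and $0\neq u\perp\mathcal K_Z$. Let $u(t)$ be the $Z$-process started at $u$. As $\sqrt{D_Z}$ is a seminorm, the events $D_Z(v(t))\to0$ and $D_Z(u(t))\to0$ agree almost surely. There are constants $c,C>0$, independent of $u$, with $Q_Z(u)\geq c\|u\|_\infty^2$ and $D_Z(u(t))\leq C\|u\|_\infty^2$. The reverse Fatou lemma gives $c\leq C\,\PP(D_Z(u(t))\not\to0)$. Thus
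\begin{equation}\label{gap}
\PP\big(D_Z(v(t))\to0\big)\leq1-c/C\qquad\text{for all }v(0)\notin\mathcal K_Z .
\end{equation}

\noindent{\em Step 2: certificates.} Let $\mathcal O_Z$ be the set of $x$ for which there are $x^*\in\mathbb R^n$ and $r>0$ with
\begin{equation}\label{cert}
\|x-x^*\|_\infty\leq r\leq\eta/2,\qquad d_\pi(x^*)=0\ \ (\pi\in Z),\qquad |d_\pi(x^*)|>\eta+2r\ \ (\pi\notin Z).
\end{equation}
On the cube of radius $r$ about $x^*$, exactly the pairs in $Z$ are accepted. The cube is invariant because $A_tx^*=x^*$. Hence (\ref{model}) coincides with the $Z$-process from any starting point in $\mathcal O_Z$. By Step 1, it converges almost surely from every point of $\mathcal C=\bigcup_Z(\mathcal O_Z\cap\mathcal K_Z)$.

\medskip
\noindent{\em Step 3: almost every convergent trajectory enters $\mathcal C$.} Suppose that $\X(t)\to x^*$, and let $Z=\{\pi:d_\pi(x^*)=0\}$. Pairs in $Z$ are eventually accepted whenever they are selected. The other pairs are accepted only finitely often, because the increments tend to zero. So the trajectory eventually follows the $Z$-process. Almost surely every pair is selected infinitely often, and therefore $|d_\pi(x^*)|\geq\eta$ for $\pi\notin Z$.

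Equality has probability zero. To see this, fix the whole sequence of selections. Fix also a time $T$, the acceptances before $T$, and a set $Z$ governing them afterwards. There are countably many choices of these three data, and each gives linear maps $L_t$ with $\X(t)=L_t\X(0)$. The set $\{x:\lim_td_\pi(L_tx)=\eta\}$ is empty or an affine subspace missing the origin, so it is Lebesgue null. The same holds for $-\eta$, and the claim follows from {\bf A2} and Fubini's theorem.

Consequently $\X(t)\in\mathcal O_Z$ for all large $t$. For each of the finitely many $Z$, let $\mathsf G_Z$ be the event $D_Z(\X(t))\to0$. By L\'evy's zero-one law, the conditional probability of $\mathsf G_Z$ given the past tends to $1$ almost surely on $\mathsf G_Z$. By (\ref{gap}), it is at most $1-c/C$ whenever $\X(t)\in\mathcal O_Z\setminus\mathcal K_Z$. Hence $\X(t)\in\mathcal C$ for all large $t$.

\medskip
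\noindent{\em Step 4: the algorithm.} By Steps 2 and 3, the numbers
$$\PP\big(\X(0)\in\mathcal B,\ \X(t)\in\mathcal C\text{ for some }t\leq T\big)$$
increase to $\PP(\Ec\cap\{\X(0)\in\mathcal B\})$. Fourier-Motzkin elimination expresses $\mathcal C$ as a Boolean combination of rational half-spaces. So each of these numbers is a finite sum of rational probabilities times volumes of rational polytopes, and can be computed exactly.

For $\Ed$, add to (\ref{cert}) the conditions $|x_i^*-x_j^*|>2r$ for $i\neq j$. They guarantee distinct limits, and Step 3 still applies to every trajectory with distinct limits. \hfill$\square$

\section*{B. Programming the Opinion Dynamics}

Fix $m\geq2$ and a rational $\delta$. We show in turn that (\ref{model}) can run {\it rule networks}, that rule networks can run {\it commands}, and that commands can run {\it programs}. Only Lemmas \ref{lem1} and \ref{lem3} are used after this appendix.

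\subsection*{B.1 Rule Networks}

A {\it rule network} has finitely many {\it agents}, with positions $\xi_i\in\mathbb R$, and finitely many {\it rules}. A rule $r$ belongs to one agent and has a rational constant $c_r$. Its {\it target} is either $c_r$, or $c_r+\xi_j/m$ for one other agent $j$, called its {\it input}. At most two rules of an agent may have the same input $j$, and their constants must then differ by more than $2$.

At each time every agent picks one of its rules or no rule. The picks are independent, their laws do not depend on time, and every option has positive probability. A target $y$ is {\it in reach} if $|y-\xi_i|\leq1$. If the picked target is in reach, the agent moves to $(1-\delta)\xi_i+\delta y$. Otherwise it stays. A {\it $\theta$-perturbation} changes each constant and each initial position by at most $\theta$.

\begin{lemma}\label{lem1}
Fix a rule network with agents $1,\dots,n'$ and a number $b>0$. For every sufficiently large $n$ there are $\eta_0>0$, rationals $p_1,\dots,p_n\in(0,1)$ and rationals $\xi^0_{n'+1},\dots,\xi^0_n$ with the following property. Let $\eta<\eta_0$ and $\theta\leq1/2$, let $\xi_1^0,\dots,\xi^0_{n'}\in[-b,b]$ be initial positions, and suppose that
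$$|x_i(0)-p_i-\eta\xi_i^0|\leq\eta\theta\qquad(i\in\mathrm V).$$
Then $\X(0)\in[0,1]^n$, the nodes $i>n'$ never move, and any two opinions stay at least $\eta$ apart. The numbers $\xi_i(t)=(x_i(t)-p_i)/\eta$, $i\leq n'$, evolve as a $\theta$-perturbation of the network. The constants are unperturbed if $x_i(0)=p_i+\eta\xi_i^0$ for all $i>n'$.
\end{lemma}

\noindent{\it Proof.} Give each rule $r$ its own new nodes, called {\it anchors}: $m-1$ of them if $r$ has an input, and $m$ otherwise. Let $S_r$ be the clique formed by the anchors and the input, and let $i_r$ be the agent to which $r$ belongs. The anchors of $r$ get equal values $\xi^0$ with sum $mc_r$. All remaining nodes are {\it idle} and get $\xi^0=0$. We require at least one idle node.

We first assign to each node $a$ a point $P_a$ of a rational vector space, and determine the solutions $(i,S)$ of
\begin{equation}\label{formal}
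mP_i=\sum_{j\in S}P_j .
\end{equation}

Suppose that $m\geq3$. Let $\mathcal L\subset\mathbb Q^n$ be the span of the vectors $w_r=me_{i_r}-\mathbf 1_{S_r}$, and let $P_a$ be the image of $e_a$ in $\mathbb Q^n/\mathcal L$. Then (\ref{formal}) means that $me_i-\mathbf 1_S=\sum_rt_rw_r$ for some $t_r$. The right side has entry $-t_r$ at each of the at least $m-1\geq2$ anchors of $r$. The left side has one positive entry and at most $m$ other nonzero entries, all equal to $-1$. So $t_r\in\{0,1\}$, and exactly one $t_r$ equals $1$ because $2(m-1)>m$. Thus the solutions are exactly the pairs $(i_r,S_r)$. The points $P_a$ are distinct, since every nonzero vector of $\mathcal L$ has two equal nonzero entries.

Suppose that $m=2$. Take independent basis vectors for the agents, the idle nodes and the rules without input. Put $P_a=e_a$ for agents and idle nodes. For a rule of $i$ with input $j$, place the anchor at $2e_i-e_j$. For a rule $r$ of $i$ without input, place the anchors at $e_i\pm e_r$. Two nodes share a point only if they are {\it twins}, that is, anchors of two rules of one agent with the same input. If $S$ consists of two distinct points, (\ref{formal}) forces them to be congruent modulo $2$. They are then $\{e_i+e_r,e_i-e_r\}$, or $\{e_j,2e_i-e_j\}$, or $\{2e_i-e_j,2e_{i'}-e_j\}$. The first two cases give the pairs $(i_r,S_r)$. In the third, the midpoint has three nonzero coordinates and is not the point of any node. The only further solutions have $S$ a pair of twins and $i\in S$. These are rejected, because the rescaled positions of twins differ by more than $4-2\theta\geq3$.

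In both cases put $p_a=\frac12+\varphi(P_a)$. Here $\varphi$ is a small rational linear functional that vanishes on none of the nonzero vectors $P_a-P_{a'}$ and $mP_i-\sum_{j\in S}P_j$. Since $1/m\leq1/2$, the positions in the perturbed network never exceed $\max\{b+1,\,2\max_r|c_r|+2\}$ in absolute value. So for small $\eta$, by induction on time, every pair violating (\ref{formal}) is rejected. The pair $(i_r,S_r)$ acts exactly as the rule $r$, with its constant changed by at most $\theta$. Selecting any other clique, for instance one containing an idle node, amounts to picking no rule. The remaining assertions follow by taking $\eta_0$ small. \hfill$\square$

\medskip
From now on $\theta$ is sufficiently small in terms of the network. Positive constants $c,C,\alpha,\beta$ and the constants in $O(\cdot)$ may depend on the network and the probabilities of the picks. They do not depend on the time, the state or the perturbation. Unless stated otherwise we give unperturbed numerical values; the inequalities used have room for errors $O(\theta)$.

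A {\it move} is a time step in which one agent picks a specified rule and all others pick no rule. We can {\it force} an outcome in $N$ moves if some sequence of at most $N$ moves produces it. The outcome then has conditional probability at least $c^N$. A {\it ladder} on an interval is a set of rules without input whose targets, the {\it rungs}, include both endpoints and have spacing at most $\sigma=(1-\delta)/8$. We use four elementary facts, in which $0<\epsilon\leq1/2$.

\begin{itemize}
\item[(F1)] If no target of an agent lies in $(s,s+1)$, then each of the inequalities $\xi<s$ and $\xi>s+1$ is preserved by the next step. We call $(s,s+1)$ a {\it barrier}.

\item[(F2)] Suppose an agent lies in $[y_0,y_l]$ and has targets $y_0<\dots<y_l$ with gaps at most $1-\epsilon$. Then we can force it to within $\epsilon$ of any $y_j$ in $O(\log(1/\epsilon))$ moves, by approaching the targets one after another.

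\item[(F3)] Suppose an agent lies in $[s-\frac14,s+\frac14]$ and has a ladder covering this interval. Then we can force it to within $\epsilon$ of $s$ in $O(\log(1/\epsilon))$ moves. Indeed, put $s_0=s$, choose a rung $y_j$ within $\sigma$ of $s+(s_j-s)/\delta$, and put $s_{j+1}=(s_j-\delta y_j)/(1-\delta)$. Inductively $|s_j-s|\leq\delta/8$ and $|y_j-s|\leq1/4$. Applying $y_{N-1},\dots,y_0$ in this order leaves the agent within $(1-\delta)^N$ of $s$.

\item[(F4)] If a target with input $j$ is in reach of agent $i$, we can {\it carry} $i$ along with any sequence of moves of $j$, at the cost of $O(1)$ extra moves each. It suffices to bring $i$ within $1/4$ of the target before each move of $j$, since that move shifts the target by at most $1/2$.
\end{itemize}

\subsection*{B.2 Commands}

We use real {\it variables} of two types, {\it flags} and {\it registers}. A {\it window} is a nonempty open interval $W\subset(-\frac38,\frac38)$ with rational endpoints. The {\it margin} of the condition $z\in W$ is $\min\{z-\inf W,\,\sup W-z\}$. A {\it link} is a condition $u/m-v>0$ or $v-u/m>0$ on two distinct registers. Its margin is its left side.

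A {\it command} has an {\it output} variable $z$, a {\it level} $h$, and a list of conditions. The list consists of a condition $z\in W$, one window condition on each of some other variables, and at most one link. There are three kinds of commands.
\begin{itemize}
\item {\it Lower}: $z$ is a flag, $h=-\frac14\in W$, and the link, if any, is $u/m-v>0$.
\item {\it Raise}: $z$ is a flag, $h=\frac14\in W$, and the link, if any, is $v-u/m>0$.
\item {\it Draw}: $z$ is a register, $W=(-\frac18,\frac18)$, $h=\frac14$, and there is no link.
\end{itemize}
A command is {\it enabled} if all its margins are positive.

\begin{lemma}\label{lem2}
For every finite set of commands there is a rule network, whose agents include the variables, with the following property. Let the flags start in $(-\frac38,\frac38)$ and the registers in $(-\frac18,\frac18)$, and apply a $\theta$-perturbation. Each window endpoint, level and link margin is then shifted by a constant of size $O(\theta)$, which is zero if the rule constants are unperturbed. Almost surely finite stopping times divide time into {\rm rounds}, each assigned to one command, and the following holds for the shifted quantities.
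\begin{itemize}
\item[(a)] The only variable that can move in a round is the output of its command, and it moves only if the command is enabled at the start of the round. If it moves, its initial value $z$ and final value $z'$ satisfy $z'\in W$ and
$$z'\leq\max\{h,(1-\delta)z+\delta h\}\ \ \text{(lower)},\qquad z'\geq\min\{h,(1-\delta)z+\delta h\}\ \ \text{(raise)}.$$
\item[(b)] Suppose all margins of a command are at least $\epsilon\in(0,\frac12]$ at the start of a round. In $O(\log(1/\epsilon))$ moves we can force the round to be assigned to this command and to end with the output within $\epsilon$ of $h$ (lower, raise) or of any prescribed point of $[-\frac1{10},\frac1{10}]$ (draw).
\item[(c)] Suppose the link of a command has margin $\mu>0$ at the start of a round. The conditional probability that the round is assigned to this command and its output moves is at most $C\mu^\alpha$.
\end{itemize}
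\end{lemma}

\noindent{\it Proof.} Each command gets a {\it walker}. This is an agent that wanders along a corridor of ladders separated by doors, and that can affect the output only from the far end.

\medskip
\noindent{\em Step 1: the construction.} A {\it window door} at $a$, for an agent with position $z$ and a window $W=(w-\rho,w+\rho)$, is a gap between the walker's consecutive rungs
$$\lambda=a-1+\rho/m\qquad\text{and}\qquad\lambda'=a+1-\rho/m,$$
together with a rule of the walker with target $a+(z-w)/m$, called a {\it stone}. Note that $1<\lambda'-\lambda<2$. The stone lies in $(\lambda'-1,\lambda+1)$ exactly when $z\in W$. Under perturbation we take this as the definition of the shifted window. If no other target lies in the gap, then
\begin{equation}\label{door}
z\geq\sup W\ \Rightarrow\ (\lambda,\lambda+1)\text{ is a barrier},\qquad z\leq\inf W\ \Rightarrow\ (\lambda'-1,\lambda')\text{ is a barrier}.
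\end{equation}
A walker in the gap to the left of either barrier has $\lambda$ in reach. If $z\in W$ with margin at least $\epsilon$, then (F2) takes the walker across in either direction in $O(\log(1/\epsilon))$ moves.

Consider a lower or draw command. Besides its walker, with position $\xi$, it has a {\it signal} agent with the constant target $\frac14$. The signal is {\it busy} in $(\frac18,\frac38)$ and {\it free} in $(-\frac38,-\frac18)$. If the command has a link, it also has a {\it gauge} agent, with position $g$ and the two targets $-\frac14$ and $u/m$. The doors are centered at $10m,20m,30m,\dots$, in the following order:
\begin{enumerate}
\item a window door requiring the command's own signal to be busy;
\item for each other command, a window door requiring its signal to be free;
\item if there is a link, a window door for $g\in(-\frac38,-\frac18)$, followed by a link door;
\item a window door for each window condition of the command, with $z\in W$ last.
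\end{enumerate}
A {\it link door} at $a$ is a gap between the rungs $a-1$ and $a+1$, with the two stones
$$y_1=a-\tfrac12+g/m,\qquad y_2=a+\tfrac12+v/m .$$

Let $\lambda_{\rm first}$ be the left edge of the first door and $\lambda'_{\rm last}$ the right edge of the last. The signal and the output each receive one rule with the walker as input, called a {\it hand}. The targets are
$$\tfrac38+\tfrac85+(\xi-\lambda_{\rm first})/m\ \ \text{(signal)},\qquad \inf W-\tfrac85+(\xi-\lambda'_{\rm last})/m\ \ \text{(output)}.$$
The corridor starts where the signal's hand equals $-\frac14$ and ends where the output's hand equals $h$. Ladders fill it except for the gaps. The shifted level is the value of the output's hand at the last rung. Variables have no rules other than hands. The walker starts at $\lambda_{\rm first}-1$, and the signal and the gauge start at $-\frac14$.

Negating all positions and constants maps rule networks to rule networks. A raise command is built as the mirror image of a lower command. The busy and free windows of its signal are mirrored too, wherever they occur. We describe each walker in its own orientation.

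A walker is {\it engaged} if it is beyond the midpoint between the centers of its first two doors. It is {\it critical} if it is beyond the midpoint between the centers of the last door of group 2 and the next door.

Steps 2 and 3 form one induction on time, which also proves the following bounds. Variables and signals always lie in $[-2,2]$, and gauges lie in $[-0.9,0.9]$. When no walker is critical, flags lie in $[-0.4,0.4]$ and registers in $[-0.13,0.13]$. These bounds keep every stone inside the corridor and within $2$ of the center of its door. So (\ref{door}) applies, and no walker leaves its corridor.

\medskip
\noindent{\em Step 2: the end doors.} Let $\lambda,\lambda'$ be the edges of the last door. Suppose that during some period $z$ can be moved only by this walker's hand, and possibly by a constant target inside $W$. Then the following property is preserved:
\begin{equation}\label{inv}
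z\in W,\qquad\text{or}\quad z\leq\inf W\text{ and }\xi>\lambda',\qquad\text{or}\quad z\geq\sup W\text{ and }\xi>\lambda+1 .
\end{equation}
Indeed, if $\xi>\lambda'+1$, then $\xi>\lambda'$ after the step, and (\ref{inv}) holds for any $z$. If $\xi\leq\lambda'+1$, the hand is at most $\inf W-1.1$. Then a value in $W$ stays in $W$, and a value outside $W$ either enters $W$ or stays on the same side. The bounds on $\xi$ persist by (\ref{door}).

Under (\ref{inv}) the hand is out of reach whenever $\xi\leq\lambda'$. So it moves $z$ only when the walker is past the last door, and only toward points of $[\inf W-\frac85,\,h]$.

The mirror image of this argument applies at all times to the signal and the first door. Hence the signal stays in $[-\frac14,\frac38+\frac85]$, and {\it the signal of an engaged walker is busy}.

\medskip
\noindent{\em Step 3: mutual exclusion.} Suppose that walkers $e$ and $e'$ are both engaged, and that $e'$ has been engaged without interruption for at least as long as $e$. When $e$ became engaged, it was to the left of all its doors of group 2. The signal of $e'$ has been busy ever since. By (\ref{door}),
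\begin{equation}\label{mutex}
e\text{ is still to the left of the barrier in its door for }e'.
\end{equation}
So at most one walker is past all its doors of group 2. In particular, at most one walker is critical, and none is critical at the moment when one ceases to be. We end a round at each such moment and assign it to that walker's command.

The output's hand of a noncritical walker is below $-6$, hence out of reach. So the only variable that can move is the output $z$ of the critical walker, and only that walker's hand can move it.

If $z\notin W$ when the walker becomes critical, then $z$ never moves in this round. For while $\xi\leq\lambda'$, the hand is at most $-\frac18-\frac85<z-1$, and the barrier in (\ref{door}) persists. If $z\in W$, then (\ref{inv}) holds for the rest of the round, which therefore ends with $z\in W$. Meanwhile $z\in[\inf W-\frac85,\,0.4]$. This proves the bounds on variables. It also gives $|u/m|\leq\frac12(\frac18+\frac85)<0.9$ for every register $u$, and hence the bound on gauges. The induction is complete.

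\medskip
\noindent{\em Step 4: the link door.} Let a walker with a link be critical. Then $u$ and $v$ are constant and lie in $[-0.13,0.13]$. The target $u/m$ is in reach of the gauge, so we can force the gauge close to $u/m$, and from there close to $-\frac14$. Put $D=u/m-g$, and define $\mu$ by
$$y_2-y_1=1+(D-\mu)/m .$$
Without perturbation $\mu=u/m-v$. With perturbation we measure $D$ from the gauge's perturbed target, and $\mu$ is the shifted margin. If $D\geq\mu$, then $(y_2-1,y_2)$ is a barrier, and a walker in the gap to its left has $a-1$ in reach. If $\mu>0$, we can force $|D|\leq\mu/2$ and then cross the door in either direction, in $O(\log(1/\mu))$ moves.

Let $t_0$ be the first time in the critical period at which $g$ is below the upper end of its window. Until then the walker is held by the gauge's window door. We have $D(t_0)\geq1/20$, and either rule of the gauge replaces $D$ by at least $(1-\delta)D$. Thus
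$$D(t)\geq(1-\delta)^{t-t_0}/20\qquad(t\geq t_0).$$
If $\mu\leq0$, the walker therefore never passes the link door. If $\mu>0$, it cannot pass during the first $c\log(1/\mu)-C$ steps of the critical period. At each of these times we can force the end of the round in $O(1)$ moves, by bringing the gauge near $-\frac14$ and walking back. Splitting these steps into blocks of bounded length bounds the probability of passing by $C\mu^\alpha$. This proves (c).

By Steps 2 to 4, the output moves only if every condition of the command holds. For a lower command the hand never exceeds $h$. So the first move leaves the output at most $(1-\delta)z+\delta h$, and later moves keep it at most the maximum of this value and $h$. This proves (a).

\medskip
\noindent{\em Step 5: progress.} When no walker is critical, we can {\it reset} the network in $O(1)$ moves without making any walker critical. A reset brings all walkers to their first ladders and all signals close to the centers of their free windows.

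First take the walkers that are not engaged. Such a walker is on its first ladder, or has it in reach, or else has a busy signal by the mirror image of (\ref{inv}). In the last case, move the signal near $\frac14$ and cross the first door. Now walk along the whole first ladder from right to left. The hand comes within reach of the signal, and (F4) carries the signal close to $-\frac14$. Then take the engaged walkers, the most recently engaged first. By (\ref{mutex}), the doors of group 2 that such a walker must recross belong to walkers already reset. So it can walk back and be reset in the same way.

After a reset, any chosen walker can be made critical in $O(1)$ moves, by moving its signal near $\frac14$ and crossing the doors of groups 1 and 2. Hence some walker becomes critical almost surely.

During the critical period, the link door and each door of group 4 other than the last are either blocked throughout, or can be crossed in a number of moves that is bounded during that period. Let $\lambda$ again be the left edge of the last door. If $\xi\leq\lambda+1$, the walker can therefore walk back. If $\xi>\lambda+1$, it is on the last ladder or has it in reach. It can then sweep this ladder, pick up the output, carry it close to $-\frac14$ (lower) or $0$ (draw), and walk back. So the end of the round can always be forced in a number of moves that is bounded during the period. Hence the round ends almost surely.

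For (b), reset the network and lead the chosen walker through all its doors. Place the hand within $\epsilon/2$ of the desired value, using (F2) for a lower command and (F3) for a draw command. The hand is now in reach of the output. Bring the output within $\epsilon/2$ of it and walk back. Since we may decrease $\epsilon$ by a constant factor, the output ends with a margin of order $1$ in $W$. All this takes $O(\log(1/\epsilon))$ moves. \hfill$\square$

\subsection*{B.3 Programs}

A {\it program} is a finite flow chart acting on registers. An instruction {\it draw $z$} has one successor. A {\it test} of a window condition or of a link has two successors, {\it yes} and {\it no}. There is one instruction {\it halt}.

\begin{lemma}\label{lem3}
For every program there is a rule network, whose agents include the registers, with the following property. Let the registers start in $(-\frac18,\frac18)$ and apply a $\theta$-perturbation. The window endpoints or link margin of each test instruction are then shifted as in Lemma \ref{lem2}. The network executes the instructions in order, each in almost surely finite time, and the following holds conditionally on the past at the start of an instruction.
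\begin{itemize}
\item[(a)] Draw $z$ changes no other register. For every interval $J\subset[-\frac1{10},\frac1{10}]$, it ends with $z\in J$ with probability at least $|J|^\beta$.
\item[(b)] A test with margin $\mu$ changes no register and answers no with probability at least $c$. If $\mu\leq0$, it never answers yes. If $\mu>0$, it answers yes with probability at least $\mu^\beta$, and for a link with probability at most $C\mu^\alpha$.
\item[(c)] Once halt is reached, all agents converge with probability at least $c$.
\end{itemize}
On the event that halt is never reached, almost surely some agent does not converge.
\end{lemma}

\noindent{\it Proof.} {\em Step 1: the commands.} Insert two new vertices into each arrow of the flow chart, and attach each test to the first edge of its yes-arrow. Add a vertex with an edge into the first instruction, and a vertex $\dagger$ with an edge from halt. The resulting directed graph has no loops and no $2$-cycles. Every vertex except $\dagger$ has an outgoing edge without a test.

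Give each vertex $q$ a flag. Let $f_q$ be the value of this flag, with the sign reversed if the edge into $q$ carries a link $u/m-v>0$. To {\it increase} $f_q$ means to apply a raise command, or a lower command if the sign is reversed. To {\it decrease} it means the opposite. Put $\kappa=\delta/20$. Call $f_q$ {\it $j$-on} if $f_q>\frac14-j\kappa$, and {\it $j$-off} if $f_q<-\frac14+j\kappa$. As conditions, $2$-on and $2$-off are expressed by the window $(\frac14-2\kappa,\frac38)$ and its mirror image. We apply Lemma \ref{lem2} to the following commands.
\begin{itemize}
\item[(C1)] For each edge $q\to q'$: increase $f_{q'}$ with window $(-\frac38,\frac14+\kappa)$, if $f_q$ is $2$-on, all remaining flags are $2$-off, and the test on the edge, if any, holds.
\item[(C2)] For each edge $q\to q'$: decrease $f_q$ with window $(-\frac14-\kappa,\frac38)$, if $f_{q'}$ is $2$-on and all remaining flags are $2$-off.
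\item[(C3)] For each $q\neq\dagger$, two commands without further conditions: increase $f_q$ with window $(\frac14-4\kappa,\frac14+\kappa)$, and decrease it with the mirror image of this window.
\item[(C4)] For each draw instruction $q$: draw its register, if $f_q$ is $2$-on and all other flags are $2$-off.
\end{itemize}
Initially $f_q=\frac14$ at the first instruction and $f_q=-\frac14$ elsewhere.

\medskip
\noindent{\em Step 2: control follows the edges.} We look only at the times between rounds. By Lemma \ref{lem2}(a), $|f_q|<\frac14+2\kappa$ always holds, an increase preserves being $3$-on, and a decrease preserves being $3$-off. An increase that moves a flag at all leaves it above $-\frac14+5\kappa$, because
$$(1-\delta)\big(-\tfrac14-2\kappa\big)+\tfrac\delta4\geq-\tfrac14+8\kappa .$$
We claim that there is always a {\it current edge} $q\to q'$ such that all flags except $f_q$ and $f_{q'}$ are $3$-off, and one of the following holds:
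\begin{itemize}
\item control is {\it in transit}: $f_q$ is $3$-on and $-\frac14+5\kappa<f_{q'}\leq\frac14-3\kappa$;
\item control is {\it at $q'$}: $f_{q'}$ is $3$-on.
\end{itemize}
The commands (C3) preserve this. In both cases $f_{q'}$ fails the condition $2$-off. So any other enabled command either has $f_{q'}$ as its output or requires it to be $2$-on.

If $f_{q'}$ is the output, the flag required to be $2$-on must be $f_q$. There is no edge $q'\to q$, so the command is (C1) for the current edge, and it preserves the claim.

If $f_{q'}$ is required to be $2$-on, control is at $q'$. The command is then (C2) for an edge into $q'$, or (C4) for $q'$, or (C1) for an edge $q'\to q''$. The first two preserve the claim. The third requires $f_q$ to be $2$-off, since $q''\neq q$. If it moves its output, the claim holds with $q'\to q''$ as the new current edge.

An instruction starts when control arrives at its vertex. We have shown that a register changes only while control is at an instruction drawing it, and that an edge with a test is entered only if the margin is positive.

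\medskip
\noindent{\em Step 3: probabilities.} Suppose that control is at $q'$. By Lemma \ref{lem2}(b), in $O(1)$ moves we can use (C3) where needed to make $f_{q'}$ $1$-on and the flags other than $f_q,f_{q'}$ $1$-off, and then use (C2) if needed to make $f_q$ $1$-off. All flag conditions of (C4) for $q'$, and of (C1) for the edges out of $q'$, now have margins of order $1$. So we can force a draw into $J$ in $O(\log(1/|J|))$ moves. We can force the traversal of an edge without a test in $O(1)$ moves, and of an edge with margin $\mu>0$ in $O(\log(1/\mu))$ moves. As $|J|$ and $\mu$ are at most $1/2$, this gives the lower bounds in (a) and (b).

It also shows that the expected number of rounds in a stay at a vertex $q'\neq\dagger$ is $O(1)$. Summing Lemma \ref{lem2}(c) over these rounds gives the upper bound in (b). In transit the registers are constant, so the test on the current edge keeps its positive margin. Arrival can then be forced by (C3) and (C1), in a number of moves that is bounded during the transit. Hence it occurs almost surely.

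\medskip
\noindent{\em Step 4: halting.} It remains to bring the walkers to rest. Let the integer $b\geq20$ bound the absolute values of all constants and positions so far. Add a {\it collector} with position $\omega$, starting at $1$, and a {\it partner} with position $\omega'$, starting at $0$. The collector has ladders on $[0,8mb]$, interrupted by a window door at $10$ that requires $f_\dagger$ to be $2$-on. Every other agent, including the partner, receives the hand $\omega/m-2b$. Put
$$X=8mb+1+m^{-2},\qquad Y=X/m-2b,$$
and give the collector one more rule, with target $X+(\omega'-Y)/m$.

Until halt is reached, $f_\dagger$ does not move, so the collector stays behind the barrier of its door. Its hands and its extra target are then out of reach, and Steps 1 to 3 are unaffected. It always has a rung at distance between $\frac14$ and $1$. So if halt is never reached, it almost surely makes infinitely many steps of length at least $\delta/4$.

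Suppose that halt is reached. In $O(1)$ moves we make $f_\dagger$ $1$-on and walk the collector close to $8mb$. On the way its hands sweep $[-b,b]$, and we carry all other agents along by (F4). When $\omega'=\omega/m-2b$, the extra target is at distance $(1-m^{-2})|X-\omega|$ from the collector. For $\omega=8mb$ this distance is $1-m^{-4}<1$. We alternately apply the extra rule and bring the other agents close to their hands. In $O(1)$ moves this leads into the cube of radius $1/(4m^2)$ centered at $X$ for the collector and at $Y$ for all other agents.

In this cube the rungs and the stone of the collector are out of reach. So are all earlier rules, since their targets are below $4b+1$ while $Y>6b$. Each agent has exactly one rule in reach, and these targets define an affine map of the cube into itself with Lipschitz constant $1/m$ in the maximum norm. Hence the cube is invariant, and the distance to the fixed point never increases. It shrinks by a factor $1-\delta/2$ whenever all agents pick these rules simultaneously. So all agents converge almost surely from the cube, which proves (c). \hfill$\square$

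\section*{C. Proof of Theorem \ref{thm2}}

A {\it counter machine} is a finite flow chart acting on finitely many counters $N_j\in\mathbb N$. It can increment a counter, test whether a counter is zero, and decrement a nonzero counter. By Minsky's theorem \cite{minsky}, for every recursively enumerable set there is a counter machine which, started from $(k,0,\dots,0)$, halts exactly when $k$ belongs to the set. Fix such a machine $\mathcal M$ for $\mathcal H$.

Here and in Appendix D we write one program for $\mathcal M$ each. The thresholds in {\bf A3} are chosen so that Lemma \ref{lem1} applies to both resulting networks. Put $\gamma=1/16$. Registers whose initial value is not specified start at $0$.

For $a\in\{m,1/m\}$, to {\it guess $z'<az$} means to draw $z'$ and then test this inequality, which is equivalent to a link. The guess {\it fails} if the answer is no. Guessing $z'>az$ is defined in the same way. In the present program a failed guess leads to an endless loop, and the rule constants are unperturbed.

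Let $\gamma_1\in(\frac34\gamma,\gamma)$, let $\gamma_j=\gamma$ for $j>1$, and put $t_j=\gamma_jm^{-2N_j}$. A register $r_j$, which is never drawn, holds the initial value of $t_j$. The program maintains registers with
$$z_j^-<t_j<z_j^+,$$
using a scratch register $w$. The lower bound is handled as follows, and the upper bound in the same way with the inequalities reversed.
\begin{itemize}
\item Initialization: guess $w<r_j/m$, then $z_j^-<mw$.
\item Increment: guess $w<z_j^-/m$, then $z_j^-<w/m$.
\item Decrement: guess $w<mz_j^-$, then $z_j^-<mw$.
\end{itemize}
For a zero test, first test $z_j^-\in(\gamma/2,\frac38)$, and on yes declare $N_j=0$. On no, test $z_j^+\in(-\frac38,\gamma/2)$. On yes declare $N_j\neq0$, and on no enter the endless loop. Every declaration is correct, because $t_j>\frac34\gamma$ if $N_j=0$ and $t_j\leq\gamma/4$ otherwise.

If $k\notin\mathcal H$, the program thus never halts, and by Lemma \ref{lem3} fluctuation is almost sure. If $k\in\mathcal H$, the run of $\mathcal M$ is finite. With positive probability, each draw along it lands on the correct side of its bound and as close to it as required, and each needed test answers yes. The program then halts, so convergence has positive probability.

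Only the initial value of $r_1$ depends on $k$ and $\gamma_1$. Number this agent as node $1$ and apply Lemma \ref{lem1}. The theorem holds with $a_i=p_i+\eta\xi_i^0$ and $J_k=p_1+\eta m^{-2k}(\frac34\gamma,\gamma)$. \hfill$\square$

\section*{D. Proof of Theorem \ref{thm3}}

Now every test instruction has its own unknown shift. The program below does not depend on the exponents $\alpha,\beta$ of Lemma \ref{lem3}. They enter only through the initial values of two registers, so the choice of constants is not circular.

\subsection*{D.1 Two Subroutines}

\noindent{\em Shared links.} Some links must have the same shift wherever they are used. For such a link the program contains a single test instruction, which is {\it called} as follows. Each calling place $a$ gets windows $I_a,I_a'$ with $\overline{I_a}\subset I'_a\subset[-\frac1{10},\frac1{10}]$, where the $I'_a$ have disjoint closures. The caller draws an address register and tests $I_a$, repeating both until the answer is yes. Then the link is tested. For each of the two answers there is a cycle of tests of the windows $I_a'$, which runs until one says yes and then returns to that place with the answer. For small $\theta$, a call almost surely terminates and returns to the right place. Its answer obeys Lemma \ref{lem3}(b).

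\medskip
\noindent{\em Repetition.} Let $P$ be a procedure that almost surely ends in success or failure. The procedure $\mathrm{Repeat}(r,P)$ uses private registers $s,s'$ and a register $r$ that is never drawn. It fails as soon as a guess or a run of $P$ fails.
\begin{enumerate}
\item Guess $s<mr$.
\item Run $P$. Then guess $s'<ms$, and guess $s<ms'$.
\item Test $s\in(\gamma/2,\frac38)$. On yes, succeed. On no, return to 2.
\end{enumerate}
Suppose that $r$ starts at $\gamma m^{-2R-1}$ for an integer $R\geq1$, and that $\theta$ is small in terms of $R$. After $j\leq R$ passes we have $s\leq\gamma m^{2(j-R)}+O_R(\theta)$. So success requires at least $R$ successful runs of $P$. Conversely, suppose that every draw lands in a suitable fixed interval slightly below its bound, and that the guesses and the final test answer yes. Then $R$ successful runs suffice. Consequently, if each run of $P$ succeeds with conditional probability in $[q_-,q_+]$, then
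\begin{equation}\label{repeat}
c_R\,q_-^R\ \leq\ \PP\big(\mathrm{Repeat}(r,P)\text{ succeeds}\big)\ \leq\ q_+^R
\end{equation}
for some $c_R>0$. The procedure terminates almost surely, since each guess fails with probability at least $c$.

\subsection*{D.2 Solving a Link Almost Exactly}

Choose positive integers $R,L,R'$ with
$$\alpha R\geq2\beta+1,\qquad \alpha L\geq\beta R+1,\qquad R'\geq2\beta L+1,$$
and let registers $r,r'$ start at $\gamma m^{-2R-1}$ and $\gamma m^{-2R'-1}$. From now on the constants $c,C$ and the required smallness of $\theta$ may depend on these integers.

Let $\ell$ and $\ell^\circ$ be shared links, and let $z$ be a register that occurs in $\ell$ but not in $\ell^\circ$. We call $\ell^\circ$ the {\it clock} and define two procedures.
\begin{itemize}
\item $\mathrm{Race}$: Call $\ell$, and fail if the answer is yes. Otherwise run $\mathrm{Repeat}(r,\text{call }\ell^\circ)$, where yes counts as success. If this succeeds, succeed. Otherwise start again.
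\item $\mathrm{Solve}(\ell,z;\ell^\circ)$: Make attempts until one succeeds. An attempt draws $z$, calls $\ell$, and on yes runs $\mathrm{Repeat}(r',\mathrm{Race})$. It succeeds if this last procedure is run and succeeds.
\end{itemize}

\begin{lemma}\label{lem4}
There are $\epsilon_*,C>0$ with the following property. Suppose that the clock has margin $\epsilon\in(0,\epsilon_*]$, and that the value of $z$ at which the margin of $\ell$ vanishes lies in $[-\frac1{12},\frac1{12}]$. Then $\mathrm{Solve}(\ell,z;\ell^\circ)$ terminates almost surely. With conditional probability at least $1-C\epsilon$, it leaves the margin of $\ell$ in $(0,\epsilon^2]$.
\end{lemma}

\noindent{\it Proof.} Let $\mu$ be the margin of $\ell$ after the draw in an attempt. If $\mu\leq0$, the attempt fails. Let $\mu>0$. An iteration of Race ends in failure with probability in $[\mu^\beta,C\mu^\alpha]$. If it does not, then by (\ref{repeat}) it ends in success with probability in $[c\epsilon^{\beta R},C\epsilon^{\alpha R}]$. So the expected number of iterations is at most $\min\{\mu^{-\beta},C\epsilon^{-\beta R}\}$, and
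$$\PP(\text{Race succeeds})\leq C\epsilon^{\alpha R}\mu^{-\beta},\qquad \PP(\text{Race fails})\leq C\mu^\alpha\epsilon^{-\beta R}.$$

If $\mu>\epsilon^2$, the first bound is at most $C\epsilon$. By (\ref{repeat}), the probability that an attempt has $\mu>\epsilon^2$ and succeeds is at most $C\epsilon^{R'}$.

If $\mu\in[\epsilon^L,2\epsilon^L]$, the second bound is at most $C\epsilon\leq1/2$. The corresponding values of $z$ form an interval of length at least $\epsilon^L$ inside $[-\frac1{10},\frac1{10}]$. The draw lands there with probability at least $\epsilon^{\beta L}$, and the call of $\ell$ then answers yes with probability at least $\epsilon^{\beta L}$. By (\ref{repeat}), each attempt succeeds with conditional probability at least $c\epsilon^{2\beta L}$.

The expected number of attempts is therefore at most $C\epsilon^{-2\beta L}$. The probability of ending with $\mu>\epsilon^2$ is at most $C\epsilon^{R'-2\beta L}\leq C\epsilon$. \hfill$\square$

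\subsection*{D.3 The Simulation}

\noindent{\em Step 1: the program.} Counter $j$ has registers $u_j,v_j$ and the shared links
$$\ell_j:\ u_j/m-v_j>0,\qquad \ell_j':\ v_j/m-u_j>0 .$$
Their shifted margins vanish simultaneously at a unique point $(u_j^*,v_j^*)$, which has size $O(\theta)$. In the coordinates $\tilde u_j=u_j-u_j^*$ and $\tilde v_j=v_j-v_j^*$, the shifted margins are {\it exactly} $\tilde u_j/m-\tilde v_j$ and $\tilde v_j/m-\tilde u_j$. We encode the counter by
\begin{equation}\label{code}
|m^{2N_j}\tilde u_j-\gamma|\leq\gamma/10 .
\end{equation}
One more shared link $\ell_0:\ u_0/m-v_0>0$ serves as the clock. To {\it assign $z$ by $\ell$} means to run $\mathrm{Solve}(\ell,z;\ell_0)$ and then $\mathrm{Solve}(\ell_0,v_0;\ell)$. The instructions of $\mathcal M$ are implemented as follows.
\begin{itemize}
\item Increment: assign $v_j$ by $\ell_j$, then $u_j$ by $\ell_j'$.
\item Decrement: assign $v_j$ by $\ell_j'$, then $u_j$ by $\ell_j$.
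\item Zero test: test $u_j\in(\gamma/2,\frac38)$ and $u_j\in(-\frac38,\gamma/2)$ alternately until one answers yes. The first means $N_j=0$, and the second means $N_j\neq0$.
\end{itemize}
Under (\ref{code}) the zero test terminates almost surely and is correct. If the two assignments leave margins $\mu_1,\mu_2$ in their counter links, then
\begin{equation}\label{update}
\tilde u_j\mapsto m^{-2}\tilde u_j-\mu_1/m-\mu_2\ \ \text{(increment)},\qquad \tilde u_j\mapsto m^2\tilde u_j+m^2\mu_1+m\mu_2\ \ \text{(decrement)}.
\end{equation}

\noindent{\em Step 2: the boxes.} Fix small positive rationals $\epsilon_0\leq\epsilon_*$ and $\theta_0$, and put $\epsilon_k=\epsilon_0m^{-2k}$. Take the initial values $u_1=\gamma m^{-2k}$, $u_j=\gamma$ for $j>1$, $u_0=0$ and $v_0=-\epsilon_k/2$. Let $\mathcal B_k$ be the box of initial opinions given by Lemma \ref{lem1} with $\theta=\theta_0\epsilon_k$. It is computable from $k$ and finitely many fixed rationals. For small $\theta_0$ and every starting point in $\mathcal B_k$, the margin of $\ell_0$ starts in $(0,\epsilon_k)$, and the left side of (\ref{code}) starts below $\gamma/20$.

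\medskip
\noindent{\em Step 3: the errors are summable.} Call a run of Solve {\it good} if it leaves a margin in $(0,\epsilon^2]$, where $\epsilon$ is the margin of its clock. The clock of each run after the first is the link solved in the preceding run. So while all runs are good, run number $s=0,1,\dots$ has a positive clock margin of at most $\epsilon_k^{2^s}$.

In the $i$'th counter update, $i\geq1$, we then have $\mu_1,\mu_2\leq\epsilon_k^{2^i}\leq m^{-2k}\epsilon_0^i$. After this update all counters are at most $k+i$. By (\ref{update}), the update changes $m^{2N_j}\tilde u_j$ by at most
$$2m^2\cdot m^{2(k+i)}\cdot m^{-2k}\epsilon_0^i=2m^2(m^2\epsilon_0)^i .$$
For small $\epsilon_0$ these changes sum to less than $\gamma/20$, so (\ref{code}) persists. Since $1.1\gamma<1/12$, the hypotheses of Lemma \ref{lem4} also hold at each successive run. The probability that some run is not good is therefore at most $\sum_{s\geq0}C\epsilon_0^{2^s}$. We choose $\epsilon_0$ so that this sum is at most $\min\{\chi,\frac12\}$.

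If all runs are good, the program follows $\mathcal M$ exactly. For $k\notin\mathcal H$ it then never halts, and Lemma \ref{lem3} gives $\PP_x(\Ef)\geq1-\chi$. For $k\in\mathcal H$ it halts with probability at least $\frac12$. All opinions then converge with conditional probability at least the constant $c$ of Lemma \ref{lem3}(c), and the limits are distinct by Lemma \ref{lem1}. So the theorem holds with $\nu=c/2$, which does not depend on $\chi$. \hfill$\square$

\section*{E. Proof of Theorem \ref{thm4}}

Let $\mathsf E$ be $\Ec$ or $\Ed$. Since $\PP(\Ef)=1-\PP(\Ec)$, it suffices to treat $\PP(\mathsf E)$. By Theorem \ref{thm1}, this number is the limit of a computable nondecreasing sequence. An oracle for $\mathcal H$ decides whether the sequence ever exceeds a given rational, and so computes $\PP(\mathsf E)$.

Conversely, suppose that approximations of $\PP(\mathsf E)$ are available to any accuracy. In Theorem \ref{thm3} we may take $\nu$ rational and $\chi=\nu/2$. For a given $k$, write
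$$\PP(\mathsf E)=\PP\big(\mathsf E\cap\{\X(0)\in\mathcal B_k\}\big)+\PP\big(\mathsf E\cap\{\X(0)\notin\mathcal B_k\}\big).$$
Up to a null set, the complement of $\mathcal B_k$ is a finite union of boxes. So Theorem \ref{thm1} approximates both terms from below, uniformly in $k$. Subtracting the second term from $\PP(\mathsf E)$ approximates the first from above as well. We can thus compute the first term to any accuracy. Dividing by the positive rational volume of $\mathcal B_k$, we compute $\PP(\mathsf E\mid\X(0)\in\mathcal B_k)$. By Theorem \ref{thm3}, this number is at least $\nu$ if $k\in\mathcal H$ and at most $\nu/2$ otherwise. This decides $\mathcal H$.

Hence $\PP(\Ef)$ and $\PP(\Ed)$ are uncomputable. They are transcendental because algebraic numbers are computable. Finally, a computable sequence of lower bounds with supremum $\PP(\Ef)$, together with the upper bounds of Theorem \ref{thm1}, would compute $\PP(\Ef)$. So no such sequence exists. \hfill$\square$

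\end{document}
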